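\documentclass[10pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\pL}{\mathbf{p}^{\rm L}}
\newcommand{\pP}{\mathbf{p}^{\rm P}}
\newcommand{\Umc}{\mathcal{U}}

\title{On the Aloha throughput--fairness tradeoff for $\alpha<1$:\\ sharp thresholds for the optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness is maximized over the worst-case (saturated) rate region of slotted Aloha with $n\ge3$ users, at a prescribed sum throughput too large to be shared equally. Xie and Weber showed that a control with one large and $n-1$ equal small contention probabilities is optimal for $\alpha$-fair utility with $\alpha\ge1$, and that a different control is optimal for Jain's index, which corresponds to $\alpha=-1$. Here all real $\alpha$ are considered, where $\alpha<1$ corresponds to the R\'enyi entropy of order $1-\alpha$. The first control is proved optimal at every such throughput for $\alpha\ge-1/3$, and for $\alpha\ge-1/2$ when $n\ge10$. This settles the range $0<\alpha<1$. The constant $-1/3$ is sharp for $n=3$, and neither $-1/2$ nor $10$ can be lowered. For $n\ge4$, the second control is optimal at every such throughput if and only if $\alpha\le-1$. Both optimality results extend to smooth strictly concave utilities satisfying a corresponding bound on relative prudence. For the remaining $\alpha$, optimal controls take at most three nonzero values, and three can be necessary. The problem with a minimum throughput requirement is also solved for $0<\alpha<1$.
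\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We study how fairly $n$ users of slotted Aloha \cite{Abr} can share a given sum throughput $\theta$ on a collision channel. When all queues are backlogged, equal rates are available only up to $\theta_n=(1-1/n)^{n-1}$. A larger target forces unequal rates, and the inequality can be arranged in two extreme ways. One may favor a single user and treat all the others alike, which we call the \emph{leader control}. Or one may silence some users and treat all but one of the remaining users alike, which we call the \emph{packed control}. We ask which fairness measures select each arrangement, and what is optimal when neither is.

The feasible set throughout is the region $\Lambda$ of rates guaranteed when every queue is nonempty. It is an inner bound on the Aloha stability region, and it is the capacity region of the collision channel without feedback \cite{MasMat}. We make no claim about stabilizable rates outside $\Lambda$. The set $\Lambda$ is not convex, so local optimality conditions do not by themselves identify the optimum.

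\subsection{Related work}

The closest work is that of Xie and Weber \cite{XieWeb}, who posed this problem. They proved that the packed control maximizes Jain's index \cite{Jain}, and that the leader control maximizes the $\alpha$-fair utility \cite{MoWal} for $\alpha\ge1$ (Theorems 1 and 4 in the arXiv version). Both proofs rest on the fact that, for $|\alpha|\ge1$, extremal controls take at most two nonzero values. That fact follows from the convexity of $p\mapsto(1/p-1)^\alpha$ on $(0,1)$, which fails for $0<|\alpha|<1$, and they note that their analysis is then inconclusive. The condition $\alpha\ge1$ is also the one under which $\alpha$-fair random access becomes a convex problem in logarithmic variables \cite{Lee}. Jain's index, entropy and the $\alpha$-fair measures belong to a single one-parameter family, axiomatized in \cite{Lan}.

We use two known facts about $\Lambda$: its boundary and tangent hyperplanes, due to Post \cite{Post}, and a membership test due to Xie, Walsh and Weber \cite{XWW}. Short proofs of the forms we need are included.

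Varying three numbers with their sum and product fixed is the basic step of C\^irtoaje's equal variable method \cite{Cir}. Our sufficient condition for the packed control with general $n$ is a direct use of that idea. The method, like \cite{XieWeb}, relies on a convexity hypothesis that fails for $|\alpha|<1$, and most of our work goes into replacing it. Probability vectors with the leader and packed shapes are also extremal in comparisons of two entropies \cite{HarTop,SakIwa}. Relative prudence comes from Kimball \cite{Kim}, and the sign-change argument in Prop.~\ref{prp:compare} is of the type used by Karlin and Novikoff \cite{KarNov}.

\subsection{Outline and contributions}

There are four theorems. All assume $n\ge3$, and those on the equality constraint concern targets $\theta\in(\theta_n,1)$.
\begin{itemize}
\item Theorem \ref{thm:packed} extends the optimality of the packed control from Jain's index to a class of utilities, and finds the exact range of $\alpha$ for each $n$.
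\item Theorem \ref{thm:leader}, the main result, extends the optimality of the leader control from $\alpha\ge1$ to $\alpha\ge-1/3$, and to $\alpha\ge-1/2$ if $n\ge10$. These ranges are exact for $n=3$ and $n\ge10$, respectively.
\item Theorem \ref{thm:shape} gives the shape of the tradeoff curve for $0<\alpha<1$ and solves the problem with a throughput inequality constraint.
\item Theorem \ref{thm:between} reduces the remaining cases to fewer than $2/(1+\alpha)$ scalar maximizations, and shows that the two-value property can fail.
\end{itemize}
Table \ref{tab:summary} compares these results with \cite{XieWeb}. The problem is stated in \S\ref{sec:model}, and \S\ref{sec:prop} develops optimality conditions valid for every utility. The theorems are in \S\ref{sec:packed}--\S\ref{sec:between}, and \S\ref{sec:concl} concludes. Longer proofs are in the appendices.

\begin{table}[h]
\centering
\caption{Values of $\alpha$ for which each control is optimal at all $\theta\in(\theta_n,1)$}
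\label{tab:summary}
\begin{tabular}{lll}
 & Packed control & Leader control\\ \hline
Shown in \cite{XieWeb} & if $\alpha=-1$ & if $\alpha\ge1$\\ \hline
$n=3$ & iff $\alpha\le-1/2$ & iff $\alpha\ge-1/3$\\
$4\le n\le9$ & iff $\alpha\le-1$ & iff $\alpha\ge\alpha_n$, for some $\alpha_n\in(-1/2,-1/3]$\\
$n\ge10$ & iff $\alpha\le-1$ & iff $\alpha\ge-1/2$\\ \hline
\end{tabular}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model and problem statement}
\label{sec:model}

\subsection{Controls and the rate region}

Vector inequalities are componentwise, $\mathbf 1$ is the all-one vector, and $\ebf_i$ is the $i$th unit vector. Under the \emph{control} $\pbf\in[0,1]^n$, user $i$ transmits in each slot with probability $p_i$, independently of the others, and succeeds if no one else transmits. The rates and the rate region are
\begin{equation}
x_i(\pbf)=p_i\prod_{j\ne i}(1-p_j),\qquad
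\Lambda=\{\xbf\ge\mathbf 0:\ \xbf\le\xbf(\pbf)\text{ for some }\pbf\in[0,1]^n\}.
\end{equation}
The set $\Lambda$ is compact. We write $\pi=\prod_j(1-p_j)$, so that $x_i(\pbf)=\pi p_i/(1-p_i)$ when $p_i<1$. A control is \emph{efficient} if $\pbf\in[0,1)^n$ and $\sum_ip_i=1$.

The throughput is $T(\xbf)=\sum_ix_i$, which we also regard as a function of $\pbf$. The critical throughputs $\theta_1=1$ and $\theta_t=(1-1/t)^{t-1}$ decrease in $t$, with $\theta_2=1/2$, $\theta_3=4/9$ and $\theta_4=27/64$.

\subsection{Fairness measures}

A \emph{utility} is a continuous function $U:[0,1]\to[-\infty,\infty)$ that is finite on $(0,1]$ and twice continuously differentiable on $(0,1)$, with $U''<0$. It need not be increasing, since adding a linear term changes nothing at fixed throughput. The problem is
\begin{equation}
\label{eq:problem}
\boxed{F^*(\theta)=\max_{\xbf\in\Lambda}\ F_U(\xbf)\ \text{ s.t. }\ T(\xbf)=\theta,\qquad F_U(\xbf)\equiv\sum_{i=1}^nU(x_i).}
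\end{equation}
A control $\pbf$ is \emph{optimal} if $\xbf(\pbf)$ solves \eqref{eq:problem}. Uniqueness always means uniqueness up to permutation. For $0<\theta\le\theta_n$ the vector $(\theta/n)\mathbf 1$ is feasible, and it is optimal by Jensen's inequality. Unless stated otherwise we assume $n\ge3$ and $\theta\in(\theta_n,1)$.

The main examples are the utilities with $V_\alpha''(x)=-x^{-1-\alpha}$, for $\alpha\in\mathbb R$:
\begin{equation}
V_\alpha(x)=\frac{x^{1-\alpha}}{\alpha(1-\alpha)}\quad(\alpha\ne0,1),\qquad V_0(x)=-x\log x,\qquad V_1(x)=\log x.
\end{equation}
For $\alpha>0$ this is a positive multiple of the usual $\alpha$-fair utility. For every $\alpha<1$, problem \eqref{eq:problem} with $U=V_\alpha$ is equivalent to maximizing the R\'enyi entropy of order $1-\alpha$ of $\xbf/\theta$. In particular $\alpha=0$ gives Shannon entropy, and $\alpha=-1$ gives Jain's index $T(\xbf)^2/(n\|\xbf\|^2)$.

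\begin{definition}
A utility belongs to $\Umc_{\ge\gamma}$ if $x^\gamma|U''(x)|$ is nonincreasing on $(0,1)$, and to $\Umc_{\le\gamma}$ if this function is nondecreasing.
\end{definition}

When $U'''$ exists, these conditions say that the \emph{relative prudence} $-xU'''(x)/U''(x)$ is everywhere at least $\gamma$, or at most $\gamma$. The relative prudence of $V_\alpha$ is the constant $1+\alpha$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Properties of optimal controls}
\label{sec:prop}

We first restrict attention to efficient controls, and then derive a condition that any three entries of an optimal control must satisfy. The proofs are in Appendix \ref{app:prop}.

\subsection{Efficient controls}

\begin{lemma}
\label{lem:basic}
Along a continuously differentiable curve of efficient controls:
\begin{enumerate}
\item if probability is transferred from the largest entries to strictly smaller entries, then $T$ strictly decreases;
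\item $\sum_i(1-p_i)\,dx_i=0$. Hence, if $g_i=\lambda+\mu(1-p_i)$ for all $i$, then $\sum_ig_i\,dx_i=\lambda\,dT$.
\end{enumerate}
\end{lemma}

By item 1) and continuity, each equation in the next definition has exactly one root in the stated interval.

\begin{definition}
The \emph{leader control} is $\pL(\theta)=(a,\ldots,a,1-(n-1)a)$, where $a\in(0,1/n)$ solves
\begin{equation}
\label{eq:leader}
(1-a)^{n-2}\bigl(1-na+n(n-1)a^2\bigr)=\theta.
\end{equation}
Its small and large rates are
\begin{equation}
\label{eq:xsxl}
x_s=(n-1)a^2(1-a)^{n-2},\qquad x_l=(1-(n-1)a)(1-a)^{n-1}.
\end{equation}
For $\theta\in[\theta_t,\theta_{t-1})$, the \emph{packed control} $\pP(\theta)$ has $n-t$ zeros, one entry $b$, and $t-1$ entries $c=(1-b)/(t-1)$, where $b\in(0,1/t]$ solves
\begin{equation}
b(1-c)^{t-1}+(1-b)^2(1-c)^{t-2}=\theta.
\end{equation}
\end{definition}

Thus an efficient control of throughput $\theta$ is the leader control if its $n-1$ smallest entries agree. It is the packed control if at most one of its positive entries is below the maximum.

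\begin{proposition}
\label{prp:efficient}
For every utility, \eqref{eq:problem} has a maximizer and a finite value. If $\xbf$ is a maximizer and $\xbf\le\xbf(\pbf)$, then $\xbf=\xbf(\pbf)$ and $\pbf$ is efficient.
\end{proposition}

\begin{remark}
Suppose the objective is a R\'enyi entropy of $\xbf/T(\xbf)$. A vector in $\Lambda$ with $T>\theta$ can be scaled down to throughput $\theta$ without changing the objective, and the scaled vector is not optimal by Prop.~\ref{prp:efficient}. For these objectives the constraints $T=\theta$ and $T\ge\theta$ therefore have the same solutions.
\end{remark}

\subsection{An exchange among three users}

A \emph{triple} is $(a,b,c)$ with $0\le a\le b\le c<1$, $b>0$ and $a<c$. It is a triple \emph{of} $\pbf$ if its members are entries of $\pbf$ at three distinct indices. We use the divided differences
\[
f[a,b]=\frac{f(b)-f(a)}{b-a},\qquad f[b,b]=f'(b),\qquad f[a,b,c]=\frac{f[b,c]-f[a,b]}{c-a}.
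\]
Given a control, hold $\pi$ fixed and put $w(p)=U'(\pi p/(1-p))$, with $w(0)=U'(0+)$. If $w(0)=+\infty$, we set $w[0,b,c]=+\infty$.

\begin{proposition}
\label{prp:exchange}
Let $(a,b,c)$ be a triple of an optimal control.
\begin{enumerate}
\item If $a<b$, then $w[a,b,c]\le0$.
\item If $a>0$ and $b<c$, then $w[a,b,c]\ge0$.
\end{enumerate}
\end{proposition}

For $\beta>0$ let $u_\beta(p)=(p/(1-p))^\beta$. If $U=V_{-\beta}$, then $w$ is a negative multiple of $u_\beta$, and the two conditions become
\begin{align}
a<b\ &\Longrightarrow\ u_\beta[a,b,c]\ge0,\label{eq:C1}\\
a>0,\ b<c\ &\Longrightarrow\ u_\beta[a,b,c]\le0.\label{eq:C2}
\end{align}
The next lemma transfers information from $u_\beta$ to other utilities.

\begin{lemma}
\label{lem:transfer}
Let $(a,b,c)$ be a triple of an efficient control. If $U\in\Umc_{\ge1-\beta}$ and $u_\beta[a,b,c]<0$, then $w[a,b,c]>0$. If $U\in\Umc_{\le1-\beta}$ and $u_\beta[a,b,c]>0$, then $w[a,b,c]<0$.
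\end{lemma}

For $\beta<1$ the function $u_\beta$ is neither convex nor concave, since
\begin{equation}
\label{eq:u2}
u_\beta''(p)=\beta p^{\beta-2}(1-p)^{-\beta-2}(2p+\beta-1).
\end{equation}
However, three entries of an efficient control sum to at most one, and on such triples $u_{1/3}$ behaves like a concave function.

\begin{lemma}
\label{lem:signs}
For every triple $(a,b,c)$:
\begin{enumerate}
\item if $a+b+c\le1$, then $u_{1/3}[a,b,c]<0$;
\item $u_{1/2}[a,b,c]$ has the sign of $-\Delta(a,b,c)$, where $\Delta(a,b,c)\equiv1-a-b-c-2\sqrt{abc}$.
\end{enumerate}
Moreover, for $a,b,c\in[0,1)$, $\Delta(a,b,c)=0$ if and only if $\arcsin\sqrt a+\arcsin\sqrt b+\arcsin\sqrt c$ is a right angle.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Jain-type fairness tradeoff}
\label{sec:packed}

\begin{theorem}[Optimality of the packed control]
\label{thm:packed}
Let $n\ge3$.
\begin{enumerate}
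\item Suppose $U\in\Umc_{\le0}$, or $n=3$ and $U\in\Umc_{\le1/2}$. Then $\pP(\theta)$ is the unique optimal control for every $\theta\in(\theta_n,1)$.
\item For $U=V_\alpha$ and $n\ge4$, the packed control is optimal for all $\theta\in(\theta_n,1)$ if and only if $\alpha\le-1$. For $n=3$ this holds if and only if $\alpha\le-1/2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Proof of 1).} An optimal control that is not packed has a triple with $a>0$ and $b<c$. Since $u_1$ is strictly convex, $u_1[a,b,c]>0$. If $n=3$, then $a+b+c=1$, so $\Delta<0$ and $u_{1/2}[a,b,c]>0$. Under either hypothesis, Lem.~\ref{lem:transfer} gives $w[a,b,c]<0$. This contradicts Prop.~\ref{prp:exchange}.

\emph{Proof of 2).} Sufficiency follows from 1). If $\alpha\ge0$, then $w(0)=+\infty$, so $\pP(1/2)=(0,\ldots,0,\frac12,\frac12)$ violates Prop.~\ref{prp:exchange}. Let $\alpha=-\beta\in(-1,0)$. We have $u_\beta[0,b,c]=g[b,c]$ for $g(p)=p^{\beta-1}(1-p)^{-\beta}$. If $\beta<1/2$, then $g'(\frac12)=(4\beta-2)g(\frac12)<0$, so $\pP(1/2)$ violates \eqref{eq:C1}. If $n\ge4$, let $\theta\uparrow1/2$. Then $\pP(\theta)$ has a triple $(0,b,c)$ with $b\to0$ and $c\to1/2$. Hence $g[b,c]\to-\infty$, and \eqref{eq:C1} fails for every $\beta\in(0,1)$.
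\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$\alpha$-fair network utility maximization}
\label{sec:leader}

For $\alpha\ge-1/3$ the exchange condition alone identifies the optimum. To reach $\alpha=-1/2$ we must compare the values of competing controls. We give that comparison first, then the main theorem, and then properties of the tradeoff.

\subsection{Preliminary results}

\begin{proposition}
\label{prp:half}
Let $U=V_{-1/2}$. If $n\ge10$, then $\pL(\theta)$ is the unique optimal control for every $\theta\in(\theta_n,1)$. If $3\le n\le9$, it fails to be optimal for every $\theta$ sufficiently close to $1$.
\end{proposition}

\begin{proposition}
\label{prp:compare}
Fix $n$ and $\theta$, and let $U,V$ be utilities with $U''/V''$ nonincreasing. If $\pL(\theta)$ is optimal (uniquely optimal) for $V$, then it is optimal (uniquely optimal) for $U$.
\end{proposition}

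Both are proved in Appendix \ref{app:leader}.

\subsection{Main results}

\begin{theorem}[Optimality of the leader control]
\label{thm:leader}
Let $n\ge3$.
\begin{enumerate}
\item Suppose $U\in\Umc_{\ge2/3}$, or $n\ge10$ and $U\in\Umc_{\ge1/2}$. Then for every $\theta\in(\theta_n,1)$ the unique optimal control is $\pL(\theta)$, and
\[
F^*(\theta)=U(x_l)+(n-1)U(x_s),
\]
with $x_s,x_l$ given by \eqref{eq:leader} and \eqref{eq:xsxl}.
\item There is a number $\alpha_n$ such that, for $U=V_\alpha$, the leader control is optimal for all $\theta\in(\theta_n,1)$ if and only if $\alpha\ge\alpha_n$. It satisfies
\[
\alpha_3=-\tfrac13,\qquad -\tfrac12<\alpha_n\le-\tfrac13\quad(4\le n\le9),\qquad \alpha_n=-\tfrac12\quad(n\ge10).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Proof of 1).} Let $U\in\Umc_{\ge2/3}$, and sort an optimal control as $p_1\le\cdots\le p_n$. It is efficient, so $p_{n-1}>0$. If $p_1<p_{n-1}$, then Lem.~\ref{lem:signs} and Lem.~\ref{lem:transfer} give $w[p_1,p_{n-1},p_n]>0$, contradicting Prop.~\ref{prp:exchange}. Hence $p_1=\cdots=p_{n-1}$. For $n\ge10$ and $U\in\Umc_{\ge1/2}$, apply Prop.~\ref{prp:half} and then Prop.~\ref{prp:compare} with $V=V_{-1/2}$.

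\emph{Proof of 2).} Let $A_n$ be the set of $\alpha$ for which the leader control is optimal at all $\theta$. It contains $[-1/3,\infty)$ by 1). By Prop.~\ref{prp:compare}, if it contains $\alpha$ then it contains every larger number.

Let $\alpha=-\beta<0$ and $c=1-(n-1)a$. For the triple $(a,a,c)$ of the leader control, \eqref{eq:C2} reads $u_\beta[a,c]\le u_\beta'(a)$. As $\theta\uparrow1$ we have $a\to0$, and
\[
u_\beta[a,c]\sim((n-1)a)^{-\beta},\qquad u_\beta'(a)\sim\beta a^{\beta-1}.
\]
The condition therefore fails for small $a$ if $\beta>1/2$, so $A_n\subseteq[-1/2,\infty)$. For each $\xbf$, $F_{V_\alpha}(\xbf)$ is continuous in $\alpha\in[-1/2,-1/3]$. Hence $A_n$ contains its infimum $\alpha_n$. By Prop.~\ref{prp:half}, $\alpha_n=-1/2$ exactly when $n\ge10$.

Finally let $n=3$ and $\theta\downarrow\theta_3$. Then $u_\beta[a,a,c]\to u_\beta''(1/3)/2$, which is positive for $\beta>1/3$ by \eqref{eq:u2}. This violates \eqref{eq:C2}, so $\alpha_3=-1/3$.
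\end{IEEEproof}

\subsection{Properties of the $\alpha$-fair tradeoff}

For $\alpha\ge1$ the optimal utility decreases on $(\theta_n,1)$ \cite[Thm.~6]{XieWeb}. For $0<\alpha<1$ the optimal control is unchanged, but the curve need not be monotone. We put $\pL(\theta_n)=\mathbf 1/n$.

\begin{theorem}
\label{thm:shape}
Let $n\ge3$ and $U=V_\alpha$ with $0<\alpha<1$.
\begin{enumerate}
\item On $[\theta_n,1]$ the function $F^*$ is strictly decreasing if $\alpha\ge1/2$, and strictly increasing if $\alpha\le1/n$. If $1/n<\alpha<1/2$, it strictly decreases to an interior minimum and then strictly increases.
\item Replace the constraint by $T(\xbf)\ge\theta$, with $\theta\in(0,1)$. Let $\ybf=\xbf(\pL(\max\{\theta,\theta_n\}))$ and $S=\sum_iy_i^{1-\alpha}$. Up to permutation, the only maximizer is $\ybf$ if $S>1$ and $\ebf_1$ if $S<1$. If $S=1$, the maximizers are exactly these two.
\end{enumerate}
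\end{theorem}

The proof is in Appendix \ref{app:leader}. For $\theta\le\theta_n$ we have $S=n^\alpha\theta_n^{1-\alpha}$. The solution in 2) then jumps from equal rates to a single active user as $\alpha$ falls below $\log(1/\theta_n)/\log(n/\theta_n)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The tradeoff between the thresholds}
\label{sec:between}

Theorems \ref{thm:packed} and \ref{thm:leader} solve \eqref{eq:problem} for $V_\alpha$ whenever $\alpha\notin(-1,-1/3)$. Inside this interval we have the following description.

\begin{theorem}
\label{thm:between}
Let $n\ge3$, $\theta\in(\theta_n,1)$ and $U=V_\alpha$ with $-1<\alpha<-1/3$.
\begin{enumerate}
\item Every optimal control is, up to permutation, an efficient control
\begin{equation}
\label{eq:three}
(\underbrace{a,\ldots,a}_{n-m-1},\,b,\,\underbrace{c,\ldots,c}_{m}),\qquad 0\le a\le b<c,\qquad 1\le m<\min\Bigl\{n,\frac2{1+\alpha}\Bigr\},
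\end{equation}
with smallest entry $a$. If $a=0$, it is the packed control. If $0<a<b$, then $u_{-\alpha}[a,b,c]=0$. Given $m$ and $a$, at most one efficient control \eqref{eq:three} has throughput $\theta$.
\item If $n=3$, $\theta=1/2$ and $-1/2<\alpha\le-9/20$, then every optimal control takes three distinct nonzero values.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:between}. By 1), $F^*(\theta)$ is found from fewer than $2/(1+\alpha)$ maximizations over the single variable $a$, however large $n$ is. By 2), the two-value property of \cite{XieWeb} does not extend to all $\alpha$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:concl}

Over $\Lambda$, the leader control gives the throughput--fairness tradeoff above $\theta_n$ for every $\alpha$-fair utility with $\alpha>0$ and for Shannon entropy. It does so for every utility with relative prudence at least $2/3$, or at least $1/2$ when $n\ge10$. The packed control does the same for utilities with nonpositive prudence. Between these regimes optimal controls of other shapes occur. We have not determined the six constants $\alpha_4,\ldots,\alpha_9$, nor an explicit rule selecting the best control \eqref{eq:three} at each throughput.

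\appendices
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs from \S\ref{sec:prop}}
\label{app:prop}

\begin{IEEEproof}[Proof of Lem.~\ref{lem:basic}]
\emph{Proof of 1).} Let $p_i$ be a largest entry and let $p_j<p_i$. Put $P=\prod_{l\ne i,j}(1-p_l)$ and $R=\sum_{l\ne i,j}p_l/(1-p_l)$. Then
\[
T=P\bigl(p_i+p_j-2p_ip_j+(1-p_i)(1-p_j)R\bigr),\qquad
\frac{\partial T}{\partial p_i}-\frac{\partial T}{\partial p_j}=P(p_i-p_j)(2-R).
\]
The last expression is positive because $R\le\sum_{l\ne i}p_l/(1-p_i)=1$.

\emph{Proof of 2).} Differentiating $x_i=\pi p_i/(1-p_i)$ gives
\[
\sum_i(1-p_i)\,dx_i=d\pi\sum_ip_i+\pi\sum_i\frac{dp_i}{1-p_i}=d\pi-d\pi=0.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prp:efficient}]
The feasible set is compact, $F_U$ is upper semicontinuous, and $F_U(\xbf(\pL(\theta)))$ is finite. So a maximizer $\xbf$ exists and has finite value. By strict concavity, $\theta\ebf_i$ is worse than $\xbf(\pL(\theta))$. Thus $\xbf$ has at least two positive entries, and $\xbf\le\xbf(\pbf)$ forces $\pbf\in[0,1)^n$. Also $\xbf\ne(\theta/n)\mathbf 1$, because
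\[
\prod_ix_i\le\prod_ip_i(1-p_i)^{n-1}\le(\theta_n/n)^n.
\]

For $\ybf\ge\mathbf 0$ and $\delta>0$ put $H(\ybf,\delta)=\sum_i\log(1+\delta y_i)-\log\delta$. The control with entries $\delta y_i/(1+\delta y_i)$ has rate vector $\exp(-H(\ybf,\delta))\,\ybf$. Hence $H(\ybf,\delta)\le0$ implies $\ybf\in\Lambda$.

If $H(\xbf,\delta)<0$ for some $\delta$, then a small move from $\xbf$ toward $(\theta/n)\mathbf 1$ stays feasible and strictly increases $F_U$. Therefore $H(\xbf,\delta)\ge0$ for all $\delta$. On the other hand, $H(\xbf,1/\pi)\le H(\xbf(\pbf),1/\pi)=0$, with strict inequality unless $\xbf=\xbf(\pbf)$. So $\xbf=\xbf(\pbf)$, and $\delta=1/\pi$ minimizes $H(\xbf,\cdot)$. At that point $0=\delta\,\partial H/\partial\delta=\sum_ip_i-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prp:exchange}]
Let $z_1\le z_2\le z_3$ be $1/(1-a)$, $1/(1-b)$ and $1/(1-c)$, and put
\[
Q_\epsilon(z)=(z-z_1)(z-z_2)(z-z_3)-\epsilon z.
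\]
In case 1), take $\epsilon>0$ small. Since $Q_0>0$ on $(z_1,z_2)$ and on $(z_3,\infty)$, $Q_\epsilon$ has roots just above $z_1$, just below $z_2$ and just above $z_3$. In case 2), take $\epsilon<0$ small. The roots then lie just below $z_1$, just above $z_2$ and just below $z_3$. In both cases the roots $\zeta_1<\zeta_2<\zeta_3$ exceed $1$ and tend to $z_1,z_2,z_3$ as $\epsilon\to0$. Their sum and product do not depend on $\epsilon$.

Replace $a,b,c$ by $q_i=1-1/\zeta_i$. The fixed product means that $\pi$ is unchanged, and hence so are the rates of all other users. The three new rates are $\pi(\zeta_i-1)$, so the fixed sum means that $T$ is unchanged. Implicit differentiation and $q_i-q_j=(\zeta_i-\zeta_j)/(\zeta_i\zeta_j)$ give, for $\epsilon\ne0$,
\[
\frac{d\zeta_i}{d\epsilon}=\frac{\zeta_i}{\prod_{j\ne i}(\zeta_i-\zeta_j)}=\frac1{z_1z_2z_3\prod_{j\ne i}(q_i-q_j)},
\qquad\text{so}\qquad
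\frac{dF_U}{d\epsilon}=\frac{\pi\,w[q_1,q_2,q_3]}{z_1z_2z_3}.
\]
As $\epsilon\to0$, $F_U$ tends to the optimal value and $w[q_1,q_2,q_3]\to w[a,b,c]$, also when this limit is $+\infty$. A positive limit in case 1), or a negative limit in case 2), would give a feasible control with larger $F_U$.
\end{IEEEproof}

The next two proofs use the chain rule for divided differences. If $u$ is increasing and $(v_1,v_2,v_3)=(u(a),u(b),u(c))$, then
\begin{equation}
\label{eq:chain}
(\psi\circ u)[a,b,c]=\psi[v_1,v_2]\,u[a,b,c]+\psi[v_1,v_2,v_3]\,u[a,c]\,u[b,c].
\end{equation}
For distinct points this follows from $\psi(v)=\psi(v_1)+\psi[v_1,v_2](v-v_1)+\psi[v_1,v_2,v](v-v_1)(v-v_2)$. It extends to the remaining triples by continuity.

\begin{IEEEproof}[Proof of Lem.~\ref{lem:transfer}]
We have $w=\psi\circ u_\beta$ with $\psi(v)=U'(\pi v^{1/\beta})$. Writing $x=\pi v^{1/\beta}$,
\[
\psi'(v)=-\frac{\pi^\beta}{\beta}\,x^{1-\beta}|U''(x)|<0.
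\]
Thus $\psi$ is convex if $U\in\Umc_{\ge1-\beta}$ and concave if $U\in\Umc_{\le1-\beta}$. Both claims follow from \eqref{eq:chain} when $w(a)$ is finite. The value $w(0)=+\infty$ can occur only in the convex case, where the claim for $a=0$ holds by definition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lem.~\ref{lem:signs}]
Let $f$ be the inverse of $u_\beta$, and let $v_1,v_2,v_3$ be the values of $u_\beta$ at $a,b,c$. Applying \eqref{eq:chain} to $f\circ u_\beta$ shows that $u_\beta[a,b,c]$ has the sign of $-f[v_1,v_2,v_3]$.

\emph{Proof of 1).} Here $f(v)=v^3/(1+v^3)$. Put $r=v_1v_2v_3$ and $(y_1,y_2,y_3)=(v_2v_3,v_1v_3,v_1v_2)$. Clearing denominators gives
\[
f[v_1,v_2,v_3]=\frac{N}{\prod_i(1+v_i^3)},\qquad N=(1-r)\sum_iv_i-\sum_iy_i^2,
\]
and turns $a+b+c\le1$ into
\begin{equation}
\label{eq:budget}
\sum_iy_i^3+2r^3\le1.
\end{equation}
We must show $N>0$. If $a=0$, then $0<y_1\le1$ and $N=v_2+v_3-y_1^2\ge2\sqrt{y_1}-y_1^2>0$.

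Let $a>0$. Put $A=\sum_iy_i$, $B=\sum_{i<j}y_iy_j=r\sum_iv_i$ and $D=A^2-3B$. The $y_i$ are not all equal, so $D>0$. Since $y_1y_2y_3=r^2$, \eqref{eq:budget} gives
\begin{equation}
\label{eq:AD}
AD=\sum_iy_i^3-3r^2\le(1+r)^2(1-2r).
\end{equation}
In particular $r<1/2$. Now $N=B(1-2r)/r-D$. Suppose $N\le0$. Then $A^2=D+3B\ge B(1+r)/r$. Multiplying this by the standard inequality $B^2\ge3Ay_1y_2y_3=3Ar^2$ gives $AB\ge3r(1+r)$. Hence
\[
AD\ge AB\,\frac{1-2r}{r}\ge3(1+r)(1-2r),
\]
which contradicts \eqref{eq:AD}.

\emph{Proof of 2).} Here $f(v)=v^2/(1+v^2)$ and $v_i=\tan\phi_i$, where $\phi_1,\phi_2,\phi_3$ are the three angles in the lemma. We have
\[
f[v_1,v_2,v_3]=\frac{1-\sum_{i<j}v_iv_j}{\prod_i(1+v_i^2)}=\cos(\phi_1+\phi_2+\phi_3)\prod_i\cos\phi_i
\]
and
\[
\Delta=(1-a)(1-b)-(\sqrt c+\sqrt{ab})^2=\bigl(\cos(\phi_1+\phi_2)-\sin\phi_3\bigr)\bigl(\cos(\phi_1-\phi_2)+\sin\phi_3\bigr).
\]
Each expression is positive, zero or negative according as $\phi_1+\phi_2+\phi_3$ is less than, equal to or greater than a right angle. This proves 2) and the final assertion.
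\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs from \S\ref{sec:leader}}
\label{app:leader}

We parameterize the leader controls by $a\in(0,1/n)$, and write $j=n-1$ and $c=1-ja$. The throughput decreases in $a$. Any numbers $g_i$ that equal $g_s$ for the small users and $g_l$ for the large user are affine in $1-p_i$. Lem.~\ref{lem:basic} therefore gives
\begin{equation}
\label{eq:slope}
\sum_ig_i\,dx_i=\frac{g_l(1-a)-g_s(1-c)}{c-a}\,dT.
\end{equation}

\begin{IEEEproof}[Proof of Prop.~\ref{prp:half}]
At fixed throughput, maximizing $F_{V_{-1/2}}$ is the same as minimizing
\[
E=\sum_ix_i^{3/2}-\frac{3T-1}2.
\]
The control $(0,\ldots,0,b,1-b)$ has $\sum_ix_i^{3/2}=1-3b(1-b)$ and $T=1-2b(1-b)$. So it has $E=0$ for every $b\in[0,1]$. If $\sqrt{x_i}=\rho+\mu(1-p_i)$ for all $i$ at a point on a curve of efficient controls, then at that point
\begin{equation}
\label{eq:dE}
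dE=\tfrac32(\rho-1)\,dT
\end{equation}
by Lem.~\ref{lem:basic}. Along the leader controls, $E\to0$ as $a\to0$, and \eqref{eq:xsxl} and \eqref{eq:slope} give
\begin{equation}
\label{eq:rho}
\rho=(1-a)^{(j-1)/2}\,\frac{\sqrt{(1-a)^3(1-ja)}-j^{3/2}a^2}{1-(j+1)a}.
\end{equation}

\textbf{Step 1: the case $3\le n\le9$.} Expanding \eqref{eq:rho} at $a=0$,
\[
\log\rho=\frac j4(\sqrt j-1)(\sqrt j-3)\,a^2+O(a^3).
\]
For $2\le j\le8$ we get $\rho<1$ for small $a$, and so $E>0$ by \eqref{eq:dE}. For $\theta$ near $1$ the packed control has two active users and $E=0$. It is therefore strictly better than the leader control.

\textbf{Step 2: for $n\ge10$ and $\theta\in(\theta_{10},1)$, some control of throughput $\theta$ has $E<0$.} We use the ten-user leader control padded with zeros. By \eqref{eq:dE}, it suffices to show $\rho>1$ for $j=9$ and $0<a<1/10$. Put $R=\sqrt{(1-a)^3(1-9a)}$. Since
\[
R^2-729a^4=(1-10a)(1-2a+10a^2+72a^3),
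\]
equation \eqref{eq:rho} becomes
\[
\rho=\frac{(1-a)^4(1-2a+10a^2+72a^3)}{R+27a^2}.
\]
The number $1-6a-3a^2-32a^3$ is positive, and its square exceeds $R^2$ by $384a^4+192a^5+1024a^6$. So the denominator is less than $1-6a+24a^2-32a^3$. The numerator exceeds this last polynomial by
\[
a^3(48-219a+390a^2-278a^3+72a^4),
\]
which is positive for $0<a<1/10$. Hence $\rho>1$.

\textbf{Step 3: the other candidates.} Let $n\ge10$, and suppose $p_1\le\cdots\le p_n$ is optimal but is not the leader control. From here on write $a=p_1$, $b=p_{n-1}$, $c=p_n$ and $k=n-2\ge8$. Then $a<b$, so \eqref{eq:C1} and Lem.~\ref{lem:signs} give
\begin{equation}
\label{eq:Dle}
\Delta(a,b,c)=\sum_{i=2}^{n-2}p_i-2\sqrt{abc}\le0.
\end{equation}
If $a=0$, then only two users are active. In that case $E=0$ and $\theta\ge1/2$, which contradicts Step 2. So $a>0$.

If $d=p_{n-2}$ exceeded $a$, then \eqref{eq:C1} would give $\Delta(a,d,b)\le0$. But $1-a-d-b\ge a+c$ and $db<c$, so $\Delta(a,d,b)>a+c-2\sqrt{ac}\ge0$. Therefore $p_1=\cdots=p_k=a$.

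Now \eqref{eq:Dle} reads $(k-1)\sqrt a\le2\sqrt{bc}$, and by \eqref{eq:C2} equality holds if $b<c$. Since $2\sqrt{bc}\le b+c=1-ka$, we get $(k\sqrt a-1)(\sqrt a+1)\le0$. So the control lies on one of two curves $(a,\ldots,a,b,c)$, each parameterized by $a\in(0,1/k^2]$:
\[
\Gamma_1:\ b=c=\frac{1-ka}2,\qquad\quad
\Gamma_2:\ b,c=\frac{1-ka\mp\sqrt{(1-a)(1-k^2a)}}2.
\]
We have $\Delta(a,b,c)\le0$ throughout $\Gamma_1$, and $\Delta(a,b,c)=0$ throughout $\Gamma_2$.

On both curves $c$ is a largest entry and decreases in $a$. On $\Gamma_2$, the entry $b=(k-1)^2a/(4c)$ increases. By Lem.~\ref{lem:basic}, $T$ strictly decreases in $a$ along both curves. They share the endpoint $a=1/k^2$, $b=c=(k-1)/(2k)$. Counting only the two large users there, we find that on both curves
\begin{equation}
\label{eq:Tlow}
T\ge\frac12\Bigl(1-\frac1{k^2}\Bigr)^{k+1}\ge\frac12\Bigl(1-\frac{k+1}{k^2}\Bigr)\ge\frac{55}{128}>\theta_4>\theta_{10}.
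\end{equation}

\textbf{Step 4: $E>0$ on $\Gamma_1$ and $\Gamma_2$.} Fix a point on either curve. The function $\Delta(a,\cdot,c)$ is strictly decreasing and is positive at $0$, so there is a unique $b'\in(0,b]$ with $\Delta(a,b',c)=0$. On $\Gamma_2$ we have $b=b'$, and on $\Gamma_1$ we have $b=c$. Every entry of the control is thus one of $a,b',c$.

By Lem.~\ref{lem:signs}, the values of $u_{1/2}$ at $a,b',c$ are the tangents of three angles summing to a right angle. Their pairwise products therefore sum to $1$, and they are the roots of $v^3-\sigma v^2+v-\tau$, where $\sigma$ is their sum and $\tau$ their product. Since $1-p=1/(1+v^2)$ for $v=u_{1/2}(p)$, each root satisfies $v=\sigma-(\sigma-\tau)(1-p)$. As $\sqrt{x_i}=\sqrt\pi\,u_{1/2}(p_i)$, equation \eqref{eq:dE} holds with $\rho=\sigma\sqrt\pi$.

Put $s=\sqrt{ab'c}$. Expanding the sine of the sum of the three angles gives $\sigma\sqrt{(1-a)(1-b')(1-c)}=1+s$. Since $\pi=(1-a)^k(1-b)(1-c)$,
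\[
\rho^2=(1-a)^{k-1}\,\frac{1-b}{1-b'}\,(1+s)^2.
\]
Moreover $2s=1-a-b'-c=(k-1)a+(b-b')$. Applying $\log(1+z)\le z$ to each factor,
\[
\log\rho^2<-(k-1)a-(b-b')+2s=0.
\]
So $\rho<1$, and $E$ strictly increases in $a$ along both curves. As $a\to0$ the curves tend to $(0,\ldots,0,\frac12,\frac12)$ and $\ebf_n$, where $E=0$. Hence $E>0$ on both.

The supposed optimal control thus has $E>0$, and $\theta>\theta_{10}$ by \eqref{eq:Tlow}. This contradicts Step 2, so the leader control is the only optimal control.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prp:compare}]
Let $\xbf^*=\xbf(\pL(\theta))$, and let $\xbf$ be feasible and not a permutation of $\xbf^*$. Put $M=\max_ix_i$. If $M\ge x_l$, then
\[
F_U(\xbf)\le U(M)+(n-1)\,U\Bigl(\frac{\theta-M}{n-1}\Bigr)\le F_U(\xbf^*).
\]
The first inequality is Jensen's, and the second holds because the middle expression strictly decreases in $M\ge\theta/n$. At least one of the two is strict.

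Let $M<x_l$. For $y\in[0,x_l]$, Taylor's formula gives
\[
U(y)=U(x_l)+U'(x_l)(y-x_l)-\int_0^{x_l}|U''(s)|\,(s-y)_+\,ds,
\]
where the case $y=0$ follows by monotone convergence. Therefore
\[
F_U(\xbf^*)-F_U(\xbf)=\int_0^{x_l}|U''(s)|\,D(s)\,ds,\qquad D(s)=\sum_i(s-x_i)_+-\sum_i(s-x_i^*)_+,
\]
with the value $+\infty$ allowed, and likewise for $V$. The function $D$ is nonnegative on $[0,x_s]$, convex on $[x_s,x_l]$, and zero at $x_l$. So there is $s_0\in[x_s,x_l]$ with $D\ge0$ on $[0,s_0]$ and $D\le0$ on $[s_0,x_l]$. Put $\kappa=U''(s_0)/V''(s_0)>0$. As $U''/V''$ is nonincreasing, $|U''|D\ge\kappa|V''|D$ pointwise. Integration gives
\[
F_U(\xbf^*)-F_U(\xbf)\ge\kappa\bigl(F_V(\xbf^*)-F_V(\xbf)\bigr),
\]
which proves both claims.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:shape}]
\emph{Proof of 1).} Throughput $1$ requires the number of transmitters to equal one almost surely, so it is attained only by the vectors $\ebf_i$. By Thm.~\ref{thm:leader}, $F^*$ is continuous on $[\theta_n,1]$. Apply \eqref{eq:slope} with $g_i=V_\alpha'(x_i)=x_i^{-\alpha}/\alpha$, and use $x_l/x_s=c(1-a)/(a(1-c))$. We find that $dF^*/d\theta$ has the sign of
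\[
h(a)=(1-\alpha)\log\frac{1-a}{ja}-\alpha\log\frac{1-ja}{a}.
\]
Here $h(1/n)=0$, and
\[
a(1-a)(1-ja)\,h'(a)=\alpha(1-a)-(1-\alpha)(1-ja).
\]
The right side is affine in $a$, with value $2\alpha-1$ at $a=0$ and $\alpha-1/n$ at $a=1/n$.

If $\alpha\ge1/2$, then $h'>0$ and so $h<0$ on $(0,1/n)$. If $\alpha\le1/n$, then $h'<0$ and so $h>0$. Otherwise $h$ first decreases from $h(0+)=+\infty$ and then increases to $0$. It then changes sign exactly once, from positive to negative. Since $a$ decreases in $\theta$, the three claims follow.

\emph{Proof of 2).} On $(0,\theta_n]$, $F^*(\theta)=nV_\alpha(\theta/n)$ is strictly increasing. Together with 1), this shows that the maximum of $F^*$ over $[\theta,1]$ is attained only at $\max\{\theta,\theta_n\}$ or at $1$. The maximizers at these throughputs are $\ybf$ and $\ebf_1$, with values $S/(\alpha(1-\alpha))$ and $1/(\alpha(1-\alpha))$.
\end{IEEEproof}

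%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs from \S\ref{sec:between}}
\label{app:between}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:between}]
\emph{Proof of 1).} Put $\beta=-\alpha\in(0,1)$ and $u=u_\beta$. Differentiating \eqref{eq:u2},
\[
u'''(p)=\beta p^{\beta-3}(1-p)^{-\beta-3}\Bigl(6\Bigl(p-\frac{1-\beta}2\Bigr)^2+\frac{1-\beta^2}2\Bigr)>0.
\]
The Hermite--Genocchi formula states that
\[
u[a,b,c]=\iint_{s,t\ge0,\ s+t\le1}u''\bigl(sa+tb+(1-s-t)c\bigr)\,ds\,dt,
\]
and it extends to triples with $a=0$ by monotone convergence. So $u[a,b,c]$ is strictly increasing in each argument.

Let $a$ and $c$ be the smallest and largest entries of an optimal control. They differ because $\theta>\theta_n$. Suppose two entries $b\le b'$ lie strictly between them. Then \eqref{eq:C1} and \eqref{eq:C2} give
\[
0\le u[a,b,c]<u[b,b',c]\le0,
\]
which is impossible. So the control has the form \eqref{eq:three}, where $m$ is the multiplicity of $c$, and $b=a$ if no entry lies strictly between $a$ and $c$.

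The bound $m<2/(1+\alpha)$ is clear for $m=1$. If $m\ge2$, then \eqref{eq:C1} gives $u[a,c,c]\ge0$. By \eqref{eq:u2} this forces $c>(1-\beta)/2$, and so $m\le1/c<2/(1+\alpha)$.

If $a=0$, at most one positive entry is below $c$, so the control is packed. If $0<a<b$, both \eqref{eq:C1} and \eqref{eq:C2} apply, and $u[a,b,c]=0$. Finally, with $m$ and $a$ fixed, efficiency determines $c$ from $b$, and $T$ strictly decreases in $b$ by Lem.~\ref{lem:basic}.

\emph{Proof of 2).} For $n=3$, an efficient control of throughput $1/2$ with at most two distinct nonzero values is either $\pP(1/2)=(0,\frac12,\frac12)$ or $\pL(1/2)$. The proof of Thm.~\ref{thm:packed} shows that $\pP(1/2)$ is not optimal when $\beta<1/2$. It remains to show that $\pL(1/2)$ is worse than $\pP(1/2)$.

Equation \eqref{eq:leader} gives $a=(3-\sqrt3)/6$, so $x_s=(3-\sqrt3)/18$ and $x_l=(3+2\sqrt3)/18$. The rates of $\pP(1/2)$ are $(0,\frac14,\frac14)$. With $q=1-\alpha\ge1.45$, we therefore need
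\[
G(q)\equiv(4x_l)^q+2(4x_s)^q>2.
\]
The function $G$ is convex, $G(1)=2$, and
\[
G(1.45)>1.436^{1.45}+2\,(0.281)^{1.45}>1.689+2\,(0.158)>2.
\]
Hence $G(q)>2$ for all $q\ge1.45$.
\end{IEEEproof}

\end{document}
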